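\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\clip}{clip}

\title{The optimal dimension-free local rate of matrix-free methods\\
for entropic optimal transport}
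\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study methods for entropic optimal transport that start close to the solution and access the kernel only through matrix--vector products. If the Sinkhorn--Knopp iteration has the local rate $\sigma$ per product, a Sinkhorn--Newton step has the rate $q=\sigma/(1+\sqrt{1-\sigma^2})$ per conjugate gradient iteration. We prove that no guarantee independent of the dimension can be better, even for randomized adaptive methods in exact arithmetic: the optimal worst-case reduction of the weighted $\ell_2$ constraint violation in $N$ rounds of products lies between $q^N$ and $2q^N$. For general costs in $[0,1]$, regularization strength $\epsilon$ and $\sigma\le1-\epsilon$, halving the violation from a close start takes $\epsilon^{-1/2}$ products in the worst case, up to logarithmic factors. The hard kernels are positive matrices of exponentially large dimension, built from permutations that are hidden by sparse noise.
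\end{abstract}

\section{Introduction}

Entropic regularization, popularized by Cuturi \cite{Cuturi}, turns discrete optimal transport with cost matrix $C$ into the problem of scaling the positive kernel $K=\exp(-C/\epsilon)$ to prescribed row and column sums. The usual solvers are matrix-free: they only require routines that apply $K$ and $K^\top$ to a vector. Close to the solution, the Sinkhorn--Knopp iteration gains a factor $\sigma$ per product, where $\sigma$ is the second singular value of the normalized optimal plan; see Knight \cite{Knight}. This number is typically close to one for small $\epsilon$. For that regime, Brauer, Clason, Lorenz and Wirth \cite{BCLW} proposed the Sinkhorn--Newton method, which applies Newton's method to the logarithms of the scalings and solves each linear system by diagonally preconditioned conjugate gradients (CG). Their analysis concerns exact Newton steps, while their experiments count CG iterations, each of which costs one product with $K$ and one with $K^\top$. In this count, the classical CG estimate gives the rate
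\begin{equation}\label{eq:q}
q=q(\sigma):=\frac{\sigma}{1+\sqrt{1-\sigma^2}},\qquad 1-q\sim\sqrt{2(1-\sigma)}\quad\text{as }\sigma\to1 .
\end{equation}
The same square root is obtained by overrelaxation \cite{TCDP,LRSU} and by momentum \cite{ChenXu}; for other Newton--CG methods, see \cite{KnightRuiz,KFJ}. This raises the question whether another use of the two routines, such as a learned preconditioner or a randomized sketch, can guarantee more.

For general positive definite linear systems, the corresponding question has a negative answer. This goes back to Nemirovski and Yudin \cite{NY} for deterministic methods. For randomized methods, following \cite{BHSW,Chewi}, Derezi\'nski, Epperly and Meyer \cite[Thm.~1.3]{DEM} showed that about $\frac14\sqrt\kappa\log(1/\delta)$ products are necessary for condition number $\kappa$ and accuracy $\delta$; see also \cite{CEMMU}. The hard matrices in these randomized bounds are rotationally invariant and have entries of both signs, so they do not arise in optimal transport. The sign restriction matters. Up to a change of signs, the Newton matrix of the scaling problem is a graph Laplacian, and the recovery algorithm of Jambulapati et al.\ \cite[Thm.~7]{JLMSST} builds a constant-factor preconditioner for such a matrix from a number of products that is polylogarithmic in its dimension and condition number.

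\subsection{Our contribution}

We prove that the rate \eqref{eq:q} is optimal among all guarantees that do not depend on the dimension. For every $N$, we construct problems with uniform marginals and an arbitrarily good starting point on which no randomized method reduces the constraint violation by a factor essentially smaller than $q^N$ in $N$ rounds of products (Theorem~\ref{thm:lower}). The bound is sharp up to a factor of two for every $N$ and $\sigma$. In this local and dimension-free sense, the Sinkhorn--Newton method uses the asymptotically optimal number of rounds, and its number of products can be halved but not reduced further. The construction is quantitative enough to determine the dependence on $\epsilon$, up to logarithms, for bounded costs with $\sigma\le1-\epsilon$ (Corollary~\ref{cor:eps}). It also gives the sharp rate for linear systems with a symmetric, diagonally dominant M-matrix (Corollary~\ref{cor:linear}). We are not aware of earlier lower bounds of this order for randomized methods under such sign restrictions. The upper bounds are standard, and we include them to establish sharpness.

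The example replaces the edges of the classical worst-case path \cite{NY} by random permutations. A method then has to carry a sign vector across one permutation per round, as in pointer chasing \cite{NW}; hidden permutations also appear in streaming lower bounds \cite{AS}. The main obstacle is that a single exact product reveals a whole permutation matrix. We remove it by a small non-negative perturbation which limits the information in every adaptively chosen product, from either side.

Section~\ref{sec:main} states the results and compares them with the Sinkhorn--Newton method. Section~\ref{sec:example} constructs the example and reduces its analysis to a proposition on noisy permutations, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $\one$ for the vector of ones, $\Id$ for the identity, $\odot$ for the entrywise and $\otimes$ for the Kronecker product. Quotients, exponentials and logarithms of vectors and matrices are taken entrywise, and $\clip$ is the entrywise projection onto $[-1,1]$. The norm $\norm{\cdot}$ is the Euclidean or the spectral norm. The Chebyshev polynomials $T_k$ satisfy $T_k(1/\sigma)=(q^k+q^{-k})/2$. Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information. Constants in $O(\cdot)$ are absolute unless stated otherwise.

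\section{Complexity of matrix-free methods}\label{sec:main}

We fix the model in Section~\ref{sec:setting} and state the lower bound in Section~\ref{sec:lower}. Matching upper bounds follow in Sections~\ref{sec:upper} and~\ref{sec:eps}.

\subsection{Problem setting}\label{sec:setting}

A \emph{problem} consists of positive probability vectors $a\in\R^n$ and $b\in\R^m$, where $n,m\ge2$, and a positive matrix $K=\exp(-C/\epsilon)$. Its optimal plan $P^*$ is the unique matrix of the form $P=\diag(u)K\diag(v)$ with $u,v>0$ for which the residual
\[
r(P)=(r_1(P),r_2(P)):=\Big(\frac{P\one}{a}-\one,\ \frac{P^\top\one}{b}-\one\Big)
\]
vanishes. We measure the constraint violation by
\[
V(P):=\Big(\sum_i a_i\,r_1(P)_i^2+\sum_j b_j\,r_2(P)_j^2\Big)^{1/2}.
\]
For a positive matrix $P$, the largest singular value of $\diag(P\one)^{-1/2}P\diag(P^\top\one)^{-1/2}$ is one. We denote the second largest by $\sigma(P)$. As in \cite{BCLW}, the initial plan is $K$; any other starting point can be absorbed into $K$. For $\sigma,\tau\in(0,1)$, let $\cP(\sigma,\tau)$ be the class of all problems, of any dimension, with
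\[
\sigma(P^*)\le\sigma\qquad\text{and}\qquad \abs{\log(K_{ij}/P^*_{ij})}\le\tau\quad\text{for all }i,j.
\]

A \emph{matrix-free method} knows $a$, $b$ and the parameters of the class. In each \emph{round}, it chooses some vectors and receives the product of each of them with $K$ or with $K^\top$. Finally it returns $u,v>0$, which define the plan $P=\diag(u)K\diag(v)$. All choices may be arbitrary measurable functions of the earlier answers and of random numbers. There is no restriction on memory, precision or computing time. One CG iteration of the Sinkhorn--Newton method is a round with two products.

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $\sigma,\tau,\eta\in(0,1)$, and let $N,R\ge1$ and $\ell\ge3$ be integers with
\begin{equation}\label{eq:ell}
\ell\ \ge\ \frac{c\,NR}{\eta^2}\,\log\frac{\ell}{\tau(1-\sigma)q^N}.
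\end{equation}
Then there is a probability distribution on problems in $\cP(\sigma,\tau)$, with $m=n\le4^\ell$, $a=b=\one/n$ and $\e^{-4\ell}\le K_{ij}\le1$, such that every matrix-free method with at most $N$ rounds and at most $R$ products in total satisfies
\[
V(P)>(1-\eta)\,q^N\,V(K)
\]
with probability at least $1-\eta$.
\end{theorem}

The proof occupies Sections~\ref{sec:example} and~\ref{sec:proof}. Condition \eqref{eq:ell} holds for all sufficiently large $\ell$. The total number $R$ of products only affects the dimension, so block methods of any fixed block size obey the same bound per round.

\begin{remark}
For $\epsilon\le1/(4\ell)$, the costs $C=-\epsilon\log K$ lie in $[0,1]$. Up to an additive constant, they are squared Euclidean distances in $\R^{n+1}$. Indeed, let $x_i$ be the $i$th unit vector and $y_j=(-C_{1j}/2,\dots,-C_{nj}/2,t_j)$, with $t_j$ such that $\norm{y_j}^2=n/4$. Then $\norm{x_i-y_j}^2=C_{ij}+1+n/4$. The theorem makes no statement about low-dimensional grids, or about methods that read the entries of $C$.
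\end{remark}

\subsection{Relation to Sinkhorn--Newton}\label{sec:upper}

Write $z=(\varphi,\gamma)=(\log u,\log v)$, so that $-\epsilon z$ is the pair of dual variables in \cite{BCLW}. Set
\[
D:=\diag(K\one,K^\top\one),\qquad
S=\begin{bmatrix}0&S_1\\S_2&0\end{bmatrix}:=D^{-1}\begin{bmatrix}0&K\\K^\top&0\end{bmatrix},\qquad
h=\begin{pmatrix}h_1\\h_2\end{pmatrix}:=D^{-1}\begin{pmatrix}a-K\one\\b-K^\top\one\end{pmatrix}.
\]
The Newton system at the starting point $z=0$ is
\begin{equation}\label{eq:newton}
(\Id+S)z=h .
\end{equation}
The preconditioned iteration of \cite{BCLW}, started at zero, is CG for \eqref{eq:newton} in the norm $\norm{z}_D:=(z^\top Dz)^{1/2}$. The third variant below is the classical reduction for two-cyclic matrices; cf.\ Reid \cite{Reid}.

\begin{proposition}\label{prop:upper}
Let $\sigma\in(0,1)$ and $k\ge1$. On $\cP(\sigma,\tau)$, one inexact Newton step gives $V(P)\le(\delta+O(\tau))V(K)$ as $\tau\to0$, with a constant depending only on $\sigma$ and $k$, where
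\begin{enumerate}
\item[(i)] $\delta=\sqrt{8/(1-\sigma)}\,q^{k-1}$ for Sinkhorn--Newton with $k$ CG iterations, which uses $k+1$ rounds of two products;
\item[(ii)] $\delta=2q^k/(1+q^{2k})$ for a Chebyshev variant with $k$ rounds of two products;
\item[(iii)] $\delta=\sqrt8\,q^{2k}$ for a Chebyshev variant with $2k+2$ products in total.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $S$ is stochastic and self-adjoint with respect to $D$. It has the eigenvectors $(\one,\pm\one)$ with eigenvalues $\pm1$, and $h$ is $D$-orthogonal to $(\one,-\one)$. The other eigenvalues lie in $[-\sigma',\sigma']$ with $\sigma':=\sigma+\e^{2\tau}-1$, because the normalized versions of $K$ and $P^*$ agree entrywise up to factors $\e^{\pm2\tau}$. Moreover, $\norm{h}_\infty\le\e^\tau-1$, and the diagonal of $D$ agrees with $(a,b)$ up to factors $\e^{\pm\tau}$. If $\norm{z}_\infty\le1/2$, the bound $\abs{\e^s-1-s}\le s^2$ for $\abs{s}\le1$ gives
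\begin{equation}\label{eq:taylor}
D^{-1}\begin{pmatrix}a-P\one\\b-P^\top\one\end{pmatrix}=h-(\Id+S)z-d,\qquad \norm{d}_D\le4\norm{z}_\infty\norm{z}_D ,
\end{equation}
since $\abs{d}\le2\norm{z}_\infty(\Id+S)\abs{z}$ entrywise. It thus suffices to bound the linear residual by $(\delta+O(\tau))\norm{h}_D$ and to check that $\norm{z}_\infty=O(\norm{h}_\infty)$ and $\norm{z}_D=O(\norm{h}_D)$. Computing $D$ and $h$ takes one round.

For (i), the Ritz values of $\Id+S$ lie in $[1-\sigma',2]$. Hence $z$ is obtained from $h$ by a polynomial in $S$ with bounded coefficients, which gives both norm bounds. We compare in the energy norm with the residual polynomial $\frac{1-s}{2}\,T_{k-1}(-s/\sigma')/T_{k-1}(1/\sigma')$, which equals one at $s=-1$, and obtain
\begin{equation}\label{eq:cg}
\norm{h-(\Id+S)z}_D\le\sqrt{8/(1-\sigma')}\;q(\sigma')^{k-1}\norm{h}_D .
\end{equation}

For (ii), we solve for the component along $(\one,\one)$ exactly, which needs no product. On its complement we use the residual polynomial $T_k(-s/\sigma)/T_k(1/\sigma)$, which needs $k-1$ applications of $S$.

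For (iii), we set $\varphi=h_1-S_1\gamma$. It remains to solve $(\Id-S_2S_1)\gamma=h_2-S_2h_1$. In the weighted inner product, the right-hand side is orthogonal to $\one$ and has norm at most $\sqrt2\norm{h}_D$. We use the residual polynomial $T_{2k}(s/\sigma)/T_{2k}(1/\sigma)$, with $S_2S_1$ substituted for $s^2$. This takes $2+1+2(k-1)+1$ products. In (ii) and (iii), the polynomials are fixed, so the norm bounds hold, and passing from $\sigma$ to $\sigma'$ changes their maxima by $O(\tau)$.
\end{proof}

Let $\delta_N(\sigma)$ be the infimum of all $\delta$ for which there are $\tau$, $R$ and a method with $N$ rounds and $R$ products that achieves $V(P)\le\delta V(K)$ with probability at least $1/2$ on every problem in $\cP(\sigma,\tau)$. Theorem~\ref{thm:lower} with $\eta\to0$ and Proposition~\ref{prop:upper}\,(ii) yield the following.

\begin{corollary}\label{cor:minimax}
For all $N\ge1$ and $\sigma\in(0,1)$,
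\[
q^N\le\delta_N(\sigma)\le\frac{2q^N}{1+q^{2N}} .
\]
\end{corollary}

A reduction by the factor $\delta$ therefore requires at least $\log(1/\delta)/\log(1/q)$ rounds, and hence at least as many products. Fix $\sigma$, let $\delta\to0$, and let $\tau$ be small in terms of $\sigma$ and $\delta$. By (i), the Sinkhorn--Newton method attains this number of rounds up to a factor $1+o(1)$. By (iii), the same number is attainable for single products. The largest possible saving over the method of \cite{BCLW} is thus asymptotically a factor of two. Optimal overrelaxation also has the asymptotic rate $q^2$ per pair of products \cite{TCDP}.

\subsection{Dependence on the regularization strength}\label{sec:eps}

A gap $1-\sigma$ of order $\epsilon$ occurs for quadratic cost and log-concave marginals; see \cite{CDV}. Sinkhorn--Knopp then asymptotically needs of the order of $1/\epsilon$ products to halve the error. Condition \eqref{eq:ell} is just strong enough to cover this regime.

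\begin{corollary}\label{cor:eps}
Let $\epsilon$ be sufficiently small, and consider the problems in $\cP(1-\epsilon,\epsilon^3)$ with $0\le C_{ij}\le1$. A matrix-free method that achieves $V(P)\le V(K)/2$ with probability at least $1/2$ on each of them needs
\[
\Omega\Big(\frac{1}{\sqrt{\epsilon\log(1/\epsilon)}}\Big)
\]
products in the worst case. One Sinkhorn--Newton step with $O(\epsilon^{-1/2}\log(1/\epsilon))$ CG iterations suffices if the entries of $z$ are afterwards projected onto $[-2\epsilon^3,2\epsilon^3]$.
\end{corollary}

\begin{proof}
Let $\sigma=1-\epsilon$ and $\tau=\epsilon^3$. For the lower bound, take $\eta=1/4$, $\ell=\lfloor1/(4\epsilon)\rfloor$ and $N=R=\lfloor c'(\epsilon\log(1/\epsilon))^{-1/2}\rfloor$. Since $\log(1/q)=O(\sqrt\epsilon)$, we have $q^N\to1$ as $\epsilon\to0$. Thus \eqref{eq:ell} holds for a small constant $c'$, and Theorem~\ref{thm:lower} gives $V(P)>V(K)/2$ with probability at least $3/4$.

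For the upper bound, the solutions $z^*$ satisfy $\abs{\varphi_i^*+\gamma_j^*}\le\tau$. The one with $\max\gamma^*=-\min\gamma^*$ has entries in $[-\tau,\tau]$. Hence the one that is $D$-orthogonal to $(\one,-\one)$, which we now fix, has entries in $[-2\tau,2\tau]$. By \eqref{eq:taylor}, $\norm{h-(\Id+S)z^*}_D\le8\tau\norm{z^*}_D$. As $1-\sigma'\ge\epsilon/2$, this gives $\norm{z^*}_D\le4\norm{h}_D/\epsilon$, and the CG iterate $z$ satisfies
\[
\norm{z-z^*}_D\le\frac2\epsilon\norm{h-(\Id+S)z}_D+64\epsilon\norm{h}_D .
\]
By \eqref{eq:cg}, this is $O(\epsilon)V(K)$ after the stated number of iterations. The projection does not increase $\norm{z-z^*}_D$. Afterwards $\abs{P_{ij}-P^*_{ij}}\le\e^{4\tau}K_{ij}(\abs{\varphi_i-\varphi^*_i}+\abs{\gamma_j-\gamma_j^*})$, and therefore $V(P)=O(\norm{z-z^*}_D)$.
\end{proof}

\section{A worst-case example}\label{sec:example}

We derive Theorem~\ref{thm:lower} from the following statement. It says that a sign vector cannot be carried through noisy permutations faster than one permutation per round.

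\begin{proposition}\label{prop:chase}
There is an absolute constant $c_0$ with the following property. Let $\eta,\zeta\in(0,1)$, let $N,R\ge1$ and $\ell\ge3$ be integers with $\ell\ge c_0\eta^{-2}NR\log(\ell/\zeta)$, and let $p=2^\ell$. Then there is a random matrix $Z\in\R^{p\times p}$ such that the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1-1/p$, the matrix $Z$ is non-negative and all its row and column sums are at most $\zeta$.
\item[(b)] Let $w_0$ be uniform among the vectors in $\{\pm1\}^p$ with sum zero, let $\Pi_1,\dots,\Pi_N$ be uniform permutation matrices, and let $Z_1,\dots,Z_N$ be copies of $Z$, all independent. Put $X_t:=\Pi_t+Z_t$ and $w_t:=\Pi_tw_{t-1}$. Consider a randomized algorithm that performs $N$ rounds of products with the matrices $X_t$ and $X_t^\top$, at most $R$ products for each $t$, and that is told $w_0$ at the end of the first round. Its output $\hat w\in\R^p$ satisfies $\norm{\hat w-w_N}^2\le(1-\eta)p$ with probability at most $\eta/2$.
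\end{enumerate}
\end{proposition}

\subsection{Construction}

After rescaling $\eta$, it suffices to prove Theorem~\ref{thm:lower} for $\eta<1/4$, with $(1-4\eta)q^N$ in place of $(1-\eta)q^N$. With a small absolute constant $c_1>0$, set
\begin{gather*}
\lambda:=1-\sigma,\qquad \theta:=\log\frac1q+\frac\eta N,\qquad \rho:=\frac1{\cosh\theta},\qquad J:=\lceil1/\theta\rceil,\qquad M:=J+N,\\
\alpha:=\frac{c_1\tau\eta^2\lambda^3q^N}{N},\qquad \zeta:=\alpha^2,\qquad p:=2^\ell,\qquad n:=Mp .
\end{gather*}
The constants in $O(\cdot)$ below do not depend on $c_1$. For $\theta_0:=\log(1/q)$, we have $\cosh\theta_0=1/\sigma$ and $\theta_0\ge\tanh\theta_0=\sqrt{1-\sigma^2}\ge\lambda$. The convexity of $\log\cosh$ gives $\rho\le\sigma\e^{-\lambda\eta/N}$. Since $\sigma\ge q$, we obtain
\begin{equation}\label{eq:params}
M\le\frac{3N}{\lambda},\qquad \sigma-\rho\ge\frac{\lambda\eta q}{2N}.
\end{equation}
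If $c$ is large in terms of $c_0$ and $c_1$, then \eqref{eq:ell} implies $N,1/\eta\le\ell$ and $3N/\lambda\le p$. It also implies the hypothesis of Proposition~\ref{prop:chase} with $2R$ in place of $R$. We take $w_t$, $\Pi_t$ and $Z_t$ from there. Let $\cG$ be the event that all $Z_t$ have the properties in (a). Its probability is at least $1-N/p\ge1/2$.

Let $B\in\R^{M\times M}$ be the transition matrix of the path with a loop at each end. Its nonzero entries are $B_{j,j+1}=B_{j+1,j}=B_{11}=B_{MM}=1/2$. Define $y\in\R^M$ by
\[
y_j:=\frac{\cosh((j-\frac12)\theta)}{\cosh((J-\frac12)\theta)},
\]
and let $\tilde y$ agree with $y$ for $j\le J$ and vanish for $j>J$. Then $\norm{\tilde y}_\infty=1\le\norm{\tilde y}$. By the addition theorem for $\cosh$,
\begin{equation}\label{eq:y}
(\Id-\rho B)y=(0,\dots,0,\mu)^\top\qquad\text{for some }\mu>0 .
\end{equation}
Furthermore,
\[
8\sinh\theta\;\e^{-2k\theta}\sum_{j=1}^k\cosh^2((j-\tfrac12)\theta)=1-\e^{-4k\theta}+4k\sinh\theta\;\e^{-2k\theta}.
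\]
The derivative of the right-hand side in $k$ is $4\e^{-2k\theta}(\theta\e^{-2k\theta}+(1-2k\theta)\sinh\theta)$, which is negative for $k\theta\ge1$. Comparing $k=J$ with $k=M$ gives
\begin{equation}\label{eq:ratio}
\norm{y}\le\e^{N\theta}\norm{\tilde y}=\e^\eta q^{-N}\norm{\tilde y}.
\end{equation}

We split $x\in\R^n$ into $M$ blocks $x^{(j)}\in\R^p$. Let $Q$ be block diagonal with blocks $Q_j=\Id$ for $j\le J$ and $Q_{J+t}=\Pi_t\cdots\Pi_1$ for $1\le t\le N$. Then
\[
A:=Q(B\otimes\Id)Q^\top
\]
is symmetric and stochastic, and its block $(J+t,J+t-1)$ is $\Pi_t/2$. Let $E$ be the symmetric matrix with $Z_t/2$ in these blocks, their transposes in the mirrored blocks, and zeros elsewhere. With $g:=\tilde y\otimes w_0$, the kernel is
\begin{equation}\label{eq:kernel}
K:=\frac\rho n(A+E)+\frac{1-\rho}{n^2}\one\one^\top+\frac\alpha{n^2}\big(g\one^\top-\one g^\top\big),
\end{equation}
and the marginals are $a=b=\one/n$. The distribution in Theorem~\ref{thm:lower} is that of $K$ conditioned on $\cG$. Note that $V(P)=\norm{r(P)}/\sqrt n$. Since $g^\top\one=0$,
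\begin{equation}\label{eq:r0}
r(K)=(\alpha g+\rho E\one,\ -\alpha g+\rho E\one).
\end{equation}
On $\cG$, the row sums of $E$ are at most $\alpha^2$. Using $\norm{g}=\norm{\tilde y}\sqrt p$ and $\alpha\sqrt M\le\eta$, we find that on this event
\begin{equation}\label{eq:basic}
K_{ij}\ge\frac{\lambda}{2n^2},\qquad \norm{r(K)}_\infty\le2\alpha,\qquad \norm{r(K)}\le(1+\eta)\,\alpha\norm{\tilde y}\sqrt{2p}.
\end{equation}

\begin{lemma}\label{lem:class}
On $\cG$, the problem belongs to $\cP(\sigma,\tau)$, and we have $n\le4^\ell$ and $\e^{-4\ell}\le K_{ij}\le1$.
\end{lemma}

\begin{proof}
The bounds on $n$ and $K$ follow from \eqref{eq:params}, \eqref{eq:basic} and $3N/\lambda\le p$. Write $P^*=\diag(u)K\diag(v)$, and let $\chi$ be the larger of $\max u/\min u$ and $\max v/\min v$. The number $1/u_i=n(Kv)_i$ is the product of $n(K\one)_i\in[1-2\alpha,1+2\alpha]$ and an average of $v$ with weights at least $\lambda/(4n)$. Such an average equals $\lambda/4$ times the arithmetic mean of $v$ plus $1-\lambda/4$ times another average. The same holds with $u$ and $v$ exchanged. Hence
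\[
(1-4\alpha)\chi\le\frac{1-2\alpha}{1+2\alpha}\,\chi\le\frac\lambda4+\Big(1-\frac\lambda4\Big)\chi,
\]
that is, $\chi\le\lambda/(\lambda-16\alpha)$. The total masses of $K$ and $P^*$ differ by at most $2\alpha$, so $u_iv_j=1+O(\alpha/\lambda)$ for all $i,j$. This gives the condition involving $\tau$. It also shows that the matrix
\[
\big(nP^*-\one\one^\top/n\big)-\rho\big(A-\one\one^\top/n\big)
\]
has absolute row and column sums $O(\alpha/\lambda)$. By \eqref{eq:params},
$\sigma(P^*)=\norm{nP^*-\one\one^\top/n}\le\rho+O(\alpha/\lambda)\le\sigma$.
\end{proof}

\subsection{Recovering the sign vector from a plan}

The scalings returned by a method may be arbitrarily inaccurate in a few coordinates. We therefore truncate them before linearizing, and we measure the remainder in $\ell_1$.

\begin{lemma}\label{lem:linearize}
There is a map $(u,v)\mapsto x\in\R^n$, not depending on $K$, with the following property. On $\cG$, if $P=\diag(u)K\diag(v)$ satisfies $V(P)\le V(K)$, then
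\[
(\Id-\rho A)x=-2\alpha g+r_1(P)-r_2(P)+d\qquad\text{with}\quad\norm{d}_1=O(\alpha^2n/\lambda^2).
\]
\end{lemma}

\begin{proof}
By the intermediate value theorem, there is $t\in\R$ such that $\varphi:=\clip(\log u+t)$ and $\gamma:=\clip(\log v-t)$ have the same mean. Set $x:=\varphi-\gamma$, $z:=(\varphi,\gamma)$ and $s_{ij}:=\varphi_i+\gamma_j$. Since $\clip$ is odd, monotone and nonexpansive, $s_{ij}$ lies between $0$ and $\log(u_iv_j)$. As $\abs{s_{ij}}\le2$, this implies $(u_iv_j-1)s_{ij}\ge\frac25s_{ij}^2$. The equality of the means gives $\sum_{ij}s_{ij}^2\ge n\norm{z}^2$. By \eqref{eq:basic}, we have $V(P)\le V(K)\le3\alpha$ and
\[
\frac{\lambda}{5n}\norm{z}^2\le\sum_{ij}K_{ij}(u_iv_j-1)s_{ij}=\frac1n\langle r(P)-r(K),z\rangle\le\frac{6\alpha}{\sqrt n}\norm{z}.
\]
Thus $\norm{z}\le30\alpha\sqrt n/\lambda$.

Next we bound $\Sigma:=n\sum_{ij}K_{ij}\abs{u_iv_j-1-s_{ij}}$. If neither $\varphi_i$ nor $\gamma_j$ was changed by the truncation, then $\abs{u_iv_j-1-s_{ij}}\le2s_{ij}^2\le4(\varphi_i^2+\gamma_j^2)$. The row and column sums of $nK$ are at most two, so these pairs contribute at most $8\norm{z}^2$. For all other pairs, we use $K_{ij}\abs{u_iv_j-1-s_{ij}}\le P_{ij}+3K_{ij}$. Each truncated coordinate $k$ then contributes at most $7+\abs{r(P)_k}$, and there are at most $\norm{z}^2$ of them. Altogether,
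\[
\Sigma\le15\norm{z}^2+\norm{z}\,\norm{r(P)}=O(\alpha^2n/\lambda^2).
\]
Up to an error of $\ell_1$-norm at most $2\Sigma$, the vector $r(P)-r(K)$ consists of the row and column sums of $nK\odot s$. The difference between $nK$ and the symmetric stochastic matrix $K_0:=\rho A+(1-\rho)\one\one^\top/n$ has absolute row and column sums at most $3\alpha$. Replacing $nK$ by $K_0$ therefore adds an error of at most $6\alpha\norm{z}_1=O(\alpha^2n/\lambda)$. The row and column sums of $K_0\odot s$ are $\varphi+K_0\gamma$ and $K_0\varphi+\gamma$. Their difference is $(\Id-K_0)x$, which equals $(\Id-\rho A)x$ because $x$ has mean zero. Finally, $r_1(K)-r_2(K)=2\alpha g$ by \eqref{eq:r0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:kernel}, a product with $K$ or $K^\top$ can be assembled from $w_0$ and one product with each $X_t$ and each $X_t^\top$. The vectors in these products are blocks of the given vector, so $w_0$ is only needed after they have been chosen. An algorithm as in Proposition~\ref{prop:chase}\,(b) can thus simulate the method, with $2R$ products for each $t$. Outside $\cG$, we let it act arbitrarily within this budget. It computes $x$ from Lemma~\ref{lem:linearize} and returns
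\[
\hat w:=\clip\Big(-\frac{\mu\,x^{(M)}}{2\alpha\norm{\tilde y}^2}\Big).
\]

Suppose that $\cG$ holds and that $V(P)\le(1-4\eta)q^NV(K)$. Consider $L:=Q_M(y^\top\otimes\Id)Q^\top\in\R^{p\times n}$. Its operator norms in $\ell_2$ and in $\ell_1$ are at most $\norm{y}$. By \eqref{eq:y} and $Q^\top g=g$,
\begin{equation}\label{eq:L}
L(\Id-\rho A)x=\mu\,x^{(M)},\qquad Lg=\norm{\tilde y}^2w_N .
\end{equation}
Applying $L$ to the identity in Lemma~\ref{lem:linearize} gives $\hat w=\clip(w_N-d'-d'')$ with
\[
d':=\frac{L(r_1(P)-r_2(P))}{2\alpha\norm{\tilde y}^2},\qquad d'':=\frac{Ld}{2\alpha\norm{\tilde y}^2}.
\]
From \eqref{eq:ratio} and \eqref{eq:basic}, we get
\[
\norm{d'}\le\frac{\sqrt2\,\norm{y}\,\norm{r(P)}}{2\alpha\norm{\tilde y}^2}\le\e^\eta(1-4\eta)(1+\eta)\sqrt p\le\e^{-2\eta}\sqrt p\le\Big(1-\frac{3\eta}2\Big)\sqrt p .
\]
Similarly, $\norm{d''}_1=O(\alpha q^{-N}Mp/\lambda^2)$, which is at most $\eta^2p/8$ by \eqref{eq:params} if $c_1$ is small. The term $d''$ changes the $i$th entry of $\hat w$ by at most $\min\{2,\abs{d''_i}\}$, and $\clip(w_N)=w_N$. Hence
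\[
\norm{\hat w-w_N}\le\norm{d'}+\sqrt{2\norm{d''}_1}\le(1-\eta)\sqrt p .
\]
By Proposition~\ref{prop:chase}, this has probability at most $\eta/2$, and thus at most $\eta$ conditionally on $\cG$. Lemma~\ref{lem:class} gives the remaining assertions.
\end{proof}

\subsection{Linear systems}

The same example applies to linear systems with a symmetric, diagonally dominant M-matrix.

\begin{corollary}\label{cor:linear}
Let $\sigma,\eta\in(0,1)$ and $N,R\ge1$. In a sufficiently large dimension, there is a distribution on pairs $(\tilde A,g)$, where $\tilde A$ is symmetric and non-negative with row sums at most $\sigma$, with the following property. Every randomized algorithm that is given $g$ and uses at most $N$ rounds and $R$ products with $\tilde A$ returns, with probability at least $1-\eta$, a vector $x$ with
\[
\norm{g-(\Id-\tilde A)x}>(1-\eta)\,q^{N+1}\norm{g}.
\]
\end{corollary}

\begin{proof}
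Rescale $\eta$ as before, and use the construction with $N+1$ in place of $N$, any $\tau$, and large $\ell$. On $\cG$, the matrix $\tilde A:=\rho(A+E)$ has row sums at most $\rho+\alpha^2\le\sigma$. After an empty first round, $g$ is known and the algorithm can be simulated. Suppose that its residual is at most $(1-4\eta)q^{N+1}\norm{g}$. Then $\norm{x}\le2\norm{g}/\lambda$, and $\norm{E}\le\alpha^2$ gives $\norm{g-(\Id-\rho A)x}\le(1-3\eta)q^{N+1}\norm{g}$. By \eqref{eq:L} and \eqref{eq:ratio}, the distance between $\mu x^{(M)}/\norm{\tilde y}^2$ and $w_{N+1}$ is at most $\e^{-2\eta}\sqrt p$. Proposition~\ref{prop:chase} applies as above.
\end{proof}

The condition number of $\Id-\tilde A$ is at most $\kappa:=(1+\sigma)/(1-\sigma)$, and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is exactly the CG rate. In view of the preconditioners in \cite{JLMSST}, a bound of this kind cannot hold in a dimension that is polynomial in $\kappa$.

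\section{Proof of Proposition~\ref{prop:chase}}\label{sec:proof}

Throughout, $p=2^\ell$. By the choice of $c_0$, we may assume that $\ell$ exceeds any given absolute constant and that $R\le\ell$. We identify a permutation matrix $\Pi$ with the permutation $\pi$ for which $\Pi_{i,\pi(i)}=1$.

Products with $X$ and $X^\top$ measure $X$ against matrices of low rank. We first find a sparse set $\Gamma$ of positions such that no matrix of low rank can be small on $\Gamma$ and large on many positions of a permutation. As in the work of Srebro, Alon and Jaakkola \cite{SAJ} on matrix completion, we count sign patterns. We use the following form of Warren's theorem \cite{Warren,Alon}: if $k\ge l$, then $k$ real polynomials of degree at most $d$ in $l$ variables attain at most $(8\e dk/l)^l$ sign patterns in $\{-1,0,1\}^k$.

\begin{lemma}\label{lem:host}
There is a set $\Gamma\subset\{1,\dots,p\}^2$, with at most $2\ell^7$ elements in each row and each column, such that the following holds. If $Y\in\R^{p\times p}$ has rank at most $\ell$ and $\abs{Y_{ij}}\le1$ on $\Gamma$, then every permutation $\pi$ satisfies
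\[
\#\{i:\abs{Y_{i,\pi(i)}}>\ell^2\}\le4p/\ell .
\]
\end{lemma}

\begin{proof}
Write $Y_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\R^\ell$, and let $\Omega(Y):=\{(i,j):Y_{ij}^2>1\}$. This set is determined by the signs of $p^2$ polynomials of degree four in $2p\ell$ variables. There are thus at most $(16\e p/\ell)^{2p\ell}\le\e^{2p\ell^2}$ such sets. Put each position into $\Gamma$ independently with probability $\ell^7/p$, and let $s:=\lceil p/\ell^2\rceil$. A fixed set with at least $s^2$ elements is missed with probability at most $\e^{-p\ell^3}$. By Chernoff's inequality, the bound on rows and columns fails with probability at most $2p\,\e^{-\ell^7/3}$. We can therefore fix a set $\Gamma$ that satisfies this bound and meets every $\Omega(Y)$ with at least $s^2$ elements.

Every finite family in $\R^\ell$ has a subfamily of at most $\ell$ vectors that represents all its members with coefficients in $[-1,1]$. Indeed, take a basis of the span with maximal volume and apply Cramer's rule. Remove such a subfamily from $(x_i)$, then one from the remaining vectors, and so on, $s$ times. This yields disjoint index sets $I_1,\dots,I_s$. In the same way we obtain $J_1,\dots,J_s$ from $(y_j)$.

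Suppose that more than $4p/\ell\ge2s\ell$ indices satisfy $\abs{Y_{i,\pi(i)}}>\ell^2$. For one of them, neither $x_i$ nor $y_{\pi(i)}$ has been removed. For all $k,l\le s$, we then have
\[
\ell^2<\abs{Y_{i,\pi(i)}}\le\sum_{(i',j')\in I_k\times J_l}\abs{Y_{i'j'}},
\]
so $I_k\times J_l$ meets $\Omega(Y)$. Hence $\Omega(Y)$ has at least $s^2$ elements and meets $\Gamma$, which contradicts the assumption on $Y$.
\end{proof}

Let $G$ be a $p\times p$ matrix of independent standard Gaussian variables. We define
\[
Z_{ij}:=\omega_{ij}(\ell+G_{ij}),\qquad
\omega_{ij}:=\begin{cases}\nu&\text{if }(i,j)\in\Gamma,\\ \nu/p&\text{otherwise,}\end{cases}
\qquad\nu:=\frac{\zeta}{6\ell^8}.
\]
With probability at least $1-2p^2\e^{-\ell^2/2}\ge1-1/p$, all $\abs{G_{ij}}$ are at most $\ell$. In this case $Z\ge0$, and its row and column sums are at most $2\ell(2\ell^7+1)\nu\le\zeta$. This proves part (a).

A permutation has entropy of order $p\ell$. The next lemma shows that one product reveals only a small part of it. The use of Gaussian channel capacity for adaptive linear measurements follows Price and Woodruff \cite{PW}, and the sampling step is Maurey's empirical method \cite{Pisier}.

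\begin{lemma}\label{lem:info}
Let $X=\Pi+Z$, where $\Pi$ is a uniform permutation matrix independent of $Z$. Let $F$ be the list of answers to $R\le\ell$ products with $X$ or $X^\top$, each chosen as a function of the earlier answers. Then $I(\Pi;F)=O(Rp\log(\ell/\zeta))$.
\end{lemma}

\begin{proof}
By the chain rule, it suffices to fix the first $t-1$ answers and to bound the information in the next one by $O(p\log(\ell/\zeta))$. The argument works for any conditional distribution of $\Pi$.

\emph{Step 1: reduction to a Gaussian channel.}
Knowing $Xv$ amounts to knowing $\langle xv^\top,X\rangle$ for all $x\in\R^p$, and similarly for $X^\top u$. The first $t$ answers thus amount to the values $\langle Y,X\rangle$ for $Y$ in a subspace $\cY_t$. This subspace is determined by the first $t-1$ answers, and its elements have rank at most $t\le\ell$. With respect to the inner product $\langle\omega\odot Y,\omega\odot Y'\rangle$, choose an orthonormal basis $Y^1,\dots,Y^d$ of the orthogonal complement of $\cY_{t-1}$ in $\cY_t$. We have $d\le p$ and may assume $d\ge1$. Put $\psi_{ij}:=(Y^k_{ij})_{k\le d}\in\R^d$. After subtracting the known mean of $Z$, the new answer is equivalent to
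\[
\Psi+\xi,\qquad\text{where}\quad\Psi:=\sum_i\psi_{i,\pi(i)},\quad \xi_k:=\langle\omega\odot Y^k,G\rangle .
\]
For fixed $\Pi$, the earlier answers are adaptive linear measurements of $G$ along $\omega\odot\cY_{t-1}$. By induction on $t$, conditioning on them leaves the component of $G$ orthogonal to this space standard Gaussian. Hence $\xi$ is conditionally standard Gaussian and independent of $\Pi$.

\emph{Step 2: few summands of $\Psi$ are large.}
Call $(i,j)$ \emph{heavy} if $\norm{\psi_{ij}}>\Lambda:=\ell^3/\nu$. We claim that every permutation $\pi$ has at most $16p/\ell$ heavy pairs $(i,\pi(i))$. Let $\xi'$ be an auxiliary standard Gaussian vector in $\R^d$, and let $Y_{ij}:=\nu\langle\psi_{ij},\xi'\rangle/\ell$. Then $Y\in\cY_t$. Bessel's inequality gives $\omega_{ij}\norm{\psi_{ij}}\le1$, so $\abs{Y_{ij}}\le1$ holds on all of $\Gamma$ with probability at least $1-1/p$. For a heavy pair, the standard deviation of $Y_{ij}$ exceeds $\ell^2$, so $\abs{Y_{ij}}>\ell^2$ has probability at least $0.3$. Both events occur together with probability at least $1/4$. Summing over the heavy pairs of $\pi$ and using Lemma~\ref{lem:host} proves the claim.

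\emph{Step 3: a short description of $\Psi$.}
Draw $k:=\lceil p/\ell\rceil$ indices $i_1,\dots,i_k$ uniformly and independently. Let $W$ consist of the heavy pairs of $\pi$ and the sampled pairs $(i_l,\pi(i_l))$. Then
\[
H(W)\le(16p/\ell+k)\log(p^2+1)=O(p).
\]
Let $\hat\Psi$ be the sum of $\psi$ over the heavy pairs of $\pi$, plus $p/k$ times its sum over the sampled pairs that are not heavy. This is a function of $W$. Given $\Pi$, it has mean $\Psi$, and $\E\norm{\Psi-\hat\Psi}^2\le p^2\Lambda^2/k\le p\ell\Lambda^2$. The vector $\xi$ is independent of $(\Pi,W)$, and the Gaussian distribution maximizes differential entropy for a given second moment. Therefore
\[
I(\Pi;\Psi+\xi)\le H(W)+I(\Pi;\Psi-\hat\Psi+\xi\mid W)\le O(p)+\frac d2\log\Big(1+\frac{p\ell\Lambda^2}{d}\Big).
\]
The last term increases with $d$. Since $d\le p$ and $\Lambda=6\ell^{11}/\zeta$, it is $O(p\log(\ell/\zeta))$.
\end{proof}

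If little is known about a permutation, then its action on an independent sign vector of high entropy is still hard to predict.

\begin{lemma}\label{lem:mix}
Let a random vector $w\in\{\pm1\}^p$ and a random permutation matrix $\Pi$ be independent, with arbitrary distributions. Then
\[
H(\Pi w\mid w)\ge H(w)-\frac{\log p!-H(\Pi)+2p}{\ell}.
\]
\end{lemma}

\begin{proof}
Let the columns of $W\in\{\pm1\}^{p\times\ell}$ be independent copies of $w$, independent of $\Pi$. Let $s(W)$ be the number of row permutations that fix $W$. The \emph{type} of $W$ records how often each of the $2^\ell=p$ possible rows occurs. There are $\binom{2p-1}{p}\le\e^{2p}$ types, and $p!/s(W)$ matrices have the same type as $W$. Thus
\[
\ell H(w)=H(W)\le2p+\log p!-\E\log s(W).
\]
Given $W$ and $\Pi W$, at most $s(W)$ values of $\Pi$ remain possible. Hence
\[
H(\Pi)=H(\Pi W\mid W)+H(\Pi\mid W,\Pi W)\le\ell H(\Pi w\mid w)+\E\log s(W).
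\]
Adding the two inequalities proves the lemma.
\end{proof}

We now prove part (b) by eliminating one round at a time. By fixing its random numbers, we may assume that the algorithm is deterministic. The independent inputs are $U_0:=w_0$ and $U_t:=(\Pi_t,Z_t)$ for $1\le t\le N$. Let $F_0$ be empty, and for $1\le t\le N$ set
\begin{align*}
F_t&:=(U_0,\dots,U_{t-1},\ \text{all answers in rounds }1,\dots,t),\\
F_t'&:=(F_{t-1},\ \text{the answers from }X_t,\dots,X_N\text{ in round }t).
\end{align*}
The vectors chosen in round $t$ are determined by $F_{t-1}$. For $t=1$, this holds because $w_0$ is not yet known. Consequently, $F_t$ and $(F_t',U_{t-1})$ determine each other.

The inputs $U_{t-1},\dots,U_N$ are conditionally independent given $F_{t-1}$, and also given $F_t'$. To see this, reveal first $U_0,\dots,U_{t-2}$ and then the answers in chronological order. Each revealed item is a function of the earlier items and of a single input, and conditioning on such an item preserves independence. Since $w_{t-1}$ is a function of $(F_{t-1},U_{t-1})$, it follows that $w_{t-1}$ and $\Pi_t$ are independent given $F_t'$, and that
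\[
H(w_{t-1}\mid F_t')=H(w_{t-1}\mid F_{t-1}),\qquad H(w_t\mid F_t)=H(\Pi_tw_{t-1}\mid w_{t-1},F_t').
\]

Once all inputs other than $U_t$ are fixed, the products with $X_t$ and $X_t^\top$ are chosen as in Lemma~\ref{lem:info}. These inputs and the answers from $X_t$ together determine $F_t'$. Therefore
\[
H(\Pi_t\mid F_t')\ge\log p!-O(Rp\log(\ell/\zeta)).
\]
We apply Lemma~\ref{lem:mix} conditionally on $F_t'$ and take expectations, which gives
\[
H(w_t\mid F_t)\ge H(w_{t-1}\mid F_{t-1})-O\big(Rp\log(\ell/\zeta)/\ell\big).
\]
We sum over $t$ and use $H(w_0)\ge p\log2-\log(p+1)$ and $\log(2p+2)\le p/\ell$. For large $c_0$, we obtain
\begin{equation}\label{eq:entropy}
(p+1)\log2-H(w_N\mid F_N)\le O\big(NRp\log(\ell/\zeta)/\ell\big)\le\eta^2p/4 .
\end{equation}

The output $\hat w$ is a function of $F_N$. If a sign vector $w$ satisfies $\norm{\hat w-w}^2\le(1-\eta)p$, then $\hat w\neq0$ and
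\[
\langle\hat w,w\rangle\ge\tfrac12(\norm{\hat w}^2+\eta p)\ge\norm{\hat w}\sqrt{\eta p}.
\]
By Hoeffding's inequality, at most $2^p\e^{-\eta p/2}$ sign vectors have this property. Let $\beta$ be the probability that $\norm{\hat w-w_N}^2\le(1-\eta)p$. Conditioning on whether this event occurs gives
\[
H(w_N\mid F_N)\le\log2+p\log2-\beta\eta p/2 .
\]
Together with \eqref{eq:entropy}, this yields $\beta\le\eta/2$ and completes the proof of Proposition~\ref{prop:chase}.\qed

\section{Conclusion}\label{sec:conclusion}

Among local guarantees that depend only on the Sinkhorn--Knopp rate, the Sinkhorn--Newton method has the optimal rate per round, and its number of kernel products is asymptotically optimal up to a factor of two. This holds against randomized methods with unlimited computation. A better guarantee must depend on the dimension or use further structure of the problem, such as smoothness of the cost. Our example requires $\log n$ to be roughly quadratic in the number of products, even for a constant reduction of the violation. We have not determined the smallest dimension in which the bound holds, nor whether it holds for costs on low-dimensional grids.

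\end{document}
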